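# Approximate Lagrangian conditions for vector optimization without Lipschitz continuity

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask in what sense a weakly efficient point of a non-convex, non-Lipschitz problem is stationary for a weighted sum of the objectives. The ordering cone is closed, convex and pointed, with non-empty interior. We use slopes of order $k$, which measure how fast a function can be decreased along $k$-parameter families of points. For a lower semicontinuous problem with $l$ objectives on a complete metric space, every weakly efficient point is a limit of almost critical points of order $l-1$ of weighted sums. For discontinuous objectives these points are taken in the epigraph. No compactness or qualification condition is needed. For $l\ge2$ the order cannot be lowered, even for continuous problems on compact convex subsets of a Hilbert space, and the analogous rules for the Mordukhovich, Ioffe and Clarke subdifferentials all fail. For objectives with values in $C(\Omega)$, the rule in terms of the weak slope holds for all continuous problems if and only if $\Omega$ is scattered.

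**Keywords** Non-convex vector optimization · Lagrangian conditions · Linear scalarization · Weak slope · Ky Fan inequality

## 1 Introduction

We study the vector minimization problem (VP)

$$V-\min F(x),\quad\text{subject to}\quad x\in C.$$

Here $(C,d)$ is a complete metric space, typically a closed subset of a Banach space $X$, and $F:C\to Y$. The Banach space $Y\ne\{0\}$ is ordered by a closed, convex and pointed cone $K$ with non-empty interior. We fix $e\in\operatorname{int}K$ and put

$$B=\{v\in K^*:\langle v,e\rangle=1\},\qquad z(y)=\max_{v\in B}\langle v,y\rangle .$$

Thus $z$ is the scalarizing functional of Gerth and Weidner (1990). If $\dim Y=l$, then $\dim B=l-1$. We use the following notions.

- A point $x_0\in C$ is *weakly efficient* if $F(x)-F(x_0)\notin-\operatorname{int}K$, that is, $z(F(x)-F(x_0))\ge0$, for all $x\in C$. Our proofs need this only for $x$ near $x_0$.
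- A point $x_0\in C$ is *efficient* if $F(x)-F(x_0)\notin-K\setminus\{0\}$ for all $x\in C$.
- The map $F$ is *lower semicontinuous* if $\limsup_{x'\to x}z(F(x)-F(x'))\le0$ for every $x$. For $K=\mathbb R^l_+$ this means that all components are lower semicontinuous.

In a convex problem every weakly efficient point minimizes a Lagrangian $\langle v,F\rangle$ with $v\in B$. Dutta and Tammer (2006) investigated what remains of this fact without convexity. For locally Lipschitz $F$ they obtained conditions of the form $0\in\partial\langle v,F\rangle(x_0)+N(C,x_0)$, under a compactness assumption on $F$ if $\dim Y=\infty$ (see also El Abdouni and Thibault 1992). They also compared the subdifferentials of Clarke, Ioffe and Mordukhovich as tools for this purpose. In their arguments, Lipschitz continuity is what turns the non-linear scalarization $z\circ F$ into a linear one.

Two kinds of conditions are known without Lipschitz continuity. The first uses coderivatives of the vector-valued map (Zheng and Ng 2006; Bao and Mordukhovich 2010). The second adds subgradients of the individual functions at different points. Its residual is small in the weak-star topology (Borwein et al. 1998; Ngai and Théra 2002), or small in norm under an additional semicontinuity assumption (Kruger and Mehlitz 2022). Neither kind says that a Lagrangian is nearly stationary at any one point.

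We show that the Lagrangian principle survives in this generality, and that the notion of stationarity it requires depends on the number of objectives. Sect. 2 defines a decreasing scale of slopes $|\nabla_k f|$. Order $0$ is the notion behind Ekeland's principle, and all orders dominate the weak slope of metric critical point theory. Our main results are as follows.

1. If $\dim Y=l<\infty$ and $F$ is lower semicontinuous, then arbitrarily near a weakly efficient point some Lagrangian has an arbitrarily small slope of order $l-1$, at a point of its epigraph (Theorem 3.2). Finitely many lower semicontinuous inequalities and continuous equalities can be added, each raising the order by one (Theorem 3.3).
2. The rule of order $k$ holds for all continuous problems if and only if $\dim Y\le k+1$. If $\dim Y\ge2$, the rule fails in Hilbert space for each of the three classical subdifferentials (Theorem 3.4 and Corollary 3.1).
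3. For infinite dimensional $Y$, the rule holds with the weak slope if $C$ is locally compact. For $Y=C(\Omega)$ with its natural cone, it holds for all continuous problems exactly when $\Omega$ is scattered, that is, when $C(\Omega)$ is an Asplund space (Theorems 3.5 and 3.6).

All these conditions hold at points near $x_0$. Remark 3.1 shows that this is unavoidable.

The proof of Theorem 3.2 is topological. We construct an improvement of $\langle v,F\rangle$ that depends continuously on $v$, and then apply the inequality of Fan (1972). This use of continuous decision rules comes from minimax theory (Aubin and Ekeland 1984, Chap. 6), and the construction is in the spirit of the finite dimensional selection theorem of Michael (1956). The weak slope is due to Degiovanni and Marzocchi (1994), Katriel (1994) and Ioffe and Schwartzman (1996). Degiovanni et al. (2002) extended it to vector functions by means of simultaneous descent. Our grading by $k$ has two precedents: index bounds for the Hessian of a smooth Lagrangian (Arutyunov 2000) and the truncated microsupport of Kashiwara et al. (2003).

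## 2 Preliminaries

For a function $f$ on $C\subset X$, we write $f+\delta_C$ for its extension by $+\infty$. The Mordukhovich, Ioffe and Clarke subdifferentials are denoted by $\partial_L$, $\partial_a$ and $\partial^\circ$. By definition, $x^*\in\partial^\circ f(x)$ if $(x^*,-1)$ is polar to the Clarke tangent cone to $\operatorname{epi}f$ at $(x,f(x))$. In a Hilbert space $\partial^\circ f(x)$ contains both $\partial_Lf(x)$ and $\partial_af(x)$.

Let $f:C\to\mathbb R$ be lower semicontinuous and let $I^k=[0,1]^k$. A *$k$-family* for $f$ is a pair of continuous maps $\xi:I^k\to C$ and $\mu:I^k\to\mathbb R$ with $f\circ\xi\le\mu$. Let $t:I^k\to[0,\infty)$ be continuous. We say that the family can be *lowered at rate $\sigma$ for time $t$* if there is a continuous $\xi':I^k\to C$ with

$$d(\xi'(p),\xi(p))\le t(p),\qquad f(\xi'(p))\le\mu(p)-\sigma t(p)\qquad(p\in I^k).$$

**Definition 2.1** *Let $(x,\alpha)\in\operatorname{epi}f$. The slope of order $k$, denoted by $|\nabla_kf|(x,\alpha)$, is the supremum of all $\sigma\ge0$ for which some $\delta>0$ has the following property. A $k$-family $(\xi,\mu)$ can be lowered at rate $\sigma$ for time $t$ whenever $t\le\delta$ and*

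$$d(\xi(p),x)<\delta,\quad|\mu(p)-\alpha|<\delta\qquad\text{for all }p\text{ with }t(p)>0 .$$

**Definition 2.2** *The weak slope $|df|(x,\alpha)$ is the supremum of all $\sigma\ge0$ for which there are a neighbourhood $W$ of $(x,\alpha)$ in $\operatorname{epi}f$, a number $\delta>0$ and a continuous map $H:W\times[0,\delta]\to C$ with*

$$d(H(x',\alpha',t),x')\le t,\qquad f(H(x',\alpha',t))\le\alpha'-\sigma t .$$

We omit $\alpha$ when $\alpha=f(x)$. Adding a dummy parameter to a family, or composing a family with $H$, shows that

$$|\nabla_0f|\ge|\nabla_1f|\ge|\nabla_2f|\ge\dots\ge|df|. \tag{1}$$

For the same reason, $I^k$ may be replaced by any compact convex set of dimension at most $k$. If $f$ is continuous and $\alpha>f(x)$, all these slopes are infinite, since the points need not be moved.

As an illustration, take $f(x)=-\|x\|$ on $\mathbb R^n$. Its slope of order $k$ at $0$ is positive for $k<n$ and zero for $k\ge n$, because an $n$-parameter family can be caught on the peak.

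The subdifferential associated with the weak slope is that of Campa and Degiovanni (2000). Let $f:X\to\mathbb R\cup\{+\infty\}$ be finite at $x$. For $h\in X$ and $\varepsilon>0$, let $f^0_\varepsilon(x;h)$ be the infimum of all $c$ such that

$$f(x'+tV(x',\alpha',t))\le\alpha'+ct$$

for some continuous $V:W\times(0,\delta]\to\{h':\|h'-h\|<\varepsilon\}$, with $W$ a neighbourhood of $(x,f(x))$ in $\operatorname{epi}f$. Then

$$\partial_{CD}f(x)=\Big\{x^*\in X^*:\langle x^*,h\rangle\le\sup_{\varepsilon>0}f^0_\varepsilon(x;h)\ \text{ for all }h\in X\Big\}.$$

**Lemma 2.1** (Campa and Degiovanni 2000) *If $|df|(x)<\infty$, then $\partial_{CD}f(x)$ contains an element of norm at most $|df|(x)$. For $x^*\in X^*$ one has $\partial_{CD}(f+x^*)(x)=\partial_{CD}f(x)+x^*$. If $f$ is locally Lipschitz, then $\partial_{CD}f=\partial^\circ f$.*

**Lemma 2.2** (Fan 1972) *Let $P\subset\mathbb R^m$ be non-empty, compact and convex. Let $\varphi:P\times P\to\mathbb R$ be lower semicontinuous in the first variable and concave in the second, with $\varphi(v,v)\le0$ for all $v$. Then there is $\bar v\in P$ such that $\varphi(\bar v,w)\le0$ for all $w\in P$.*

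The next lemma adapts the deformation theorem of Corvellec et al. (1993) to families.

**Lemma 2.3** *Let $S\subset C\times\mathbb R$ be closed and let $|\nabla_kf|>\sigma>0$ on $S\cap\operatorname{epi}f$. Let $(\xi,\mu)$ be a $k$-family and let $t\ge0$ be continuous. Assume that*

$$(x,\mu(p)-\sigma s)\in S\quad\text{whenever }t(p)>0\text{ and }d(x,\xi(p))\le s\le t(p).$$

*Then the family can be lowered at rate $\sigma$ for time $t$.*

*Proof* Consider all pairs $(\eta,\lambda)$, where $\eta:I^k\to C$ is continuous, $\lambda\in[0,1]$, $d(\eta,\xi)\le\lambda t$ and $f\circ\eta\le\mu-\sigma\lambda t$. One such pair is $(\xi,0)$. Write $(\eta,\lambda)\preceq(\eta',\lambda')$ if $\lambda\le\lambda'$ and $d(\eta,\eta')\le(\lambda'-\lambda)t$.

Every chain is a uniformly Cauchy net. Since $C$ is complete and $f$ is lower semicontinuous, its limit is again such a pair, and it is an upper bound. Hence there is a maximal pair $(\eta,\lambda)$. We must show that $\lambda=1$.

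Suppose that $\lambda<1$. Put $\nu=\mu-\sigma\lambda t$ and let $P$ be the closure of $\{t>0\}$, which we may assume to be non-empty. The set $(\eta,\nu)(P)$ is a compact subset of $S\cap\operatorname{epi}f$. Cover it by finitely many open sets

$$W_i=\{(x,\alpha):d(x,x_i)<\delta_i/2,\ |\alpha-\alpha_i|<\delta_i/2\},$$

where $\delta_i$ has the property of Definition 2.1 for the rate $\sigma$ at $(x_i,\alpha_i)$. Choose continuous $\chi_i:I^k\to[0,1]$ with sum $1$ on $P$ such that $(\eta(p),\nu(p))\in W_i$ whenever $\chi_i(p)>0$. Take $0<\theta\le1-\lambda$ with $(1+\sigma)\theta\max t<\min_i\delta_i/2$.

Now lower $(\eta,\nu)$ at rate $\sigma$ successively for the times $\theta t\chi_1,\theta t\chi_2,\dots$. In total, a point moves by at most $\theta t$ and its level drops by $\sigma\theta t$. So every step is permitted by Definition 2.1. The result is a pair $(\eta',\lambda+\theta)\succeq(\eta,\lambda)$, contradicting maximality. □

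## 3 Main results

We begin with a descent theorem. If each member of a concave $m$-dimensional family of functions can be decreased in order $m$, then all members can be decreased simultaneously at the same rate.

**Theorem 3.1** *Let $Q$ be a compact convex set of finite dimension $m$. Let $f_v:C\to\mathbb R$, $v\in Q$, be lower semicontinuous functions such that $v\mapsto f_v(x)$ is concave for each $x$. Let $r,\sigma,\varepsilon>0$ and $U=\{x:d(x,x_0)\le r\}$. Assume that $f_v(x_0)\le0$ for all $v$ and that the $f_v$ are uniformly bounded below on $U$. If*

$$|\nabla_mf_v|(x,\alpha)>\sigma$$

*for all $v\in\operatorname{ri}Q$ and all $(x,\alpha)\in\operatorname{epi}f_v$ with $x\in U$ and $-\sigma r\le\alpha\le\varepsilon$, then*

$$\inf_{x\in U}\ \sup_{v\in Q}f_v(x)\le-\sigma r .$$

*Proof* For $m=0$ this is Lemma 2.3. Otherwise we may assume that $Q\subset\mathbb R^m$, $0\in\operatorname{int}Q$ and $f_v\ge-A$ on $U$, where $A>0$. Fix $\theta\in(0,1)$ and put $P=(1-\theta)Q$ and $N=4^m$. Fix also $\eta>0$ with $(2N+1)\eta\le\varepsilon$.

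*Step 1: nearby parameters.* There is $h>0$ such that, for $x\in U$ and $v,v'\in P$ with $|v-v'|\le h$,

$$f_v(x)\le\varepsilon\quad\Longrightarrow\quad f_{v'}(x)\le f_v(x)+\eta. \tag{2}$$

Indeed, put $\kappa=\eta/(A+\varepsilon)$. As $P$ is a compact subset of $\operatorname{int}Q$, the point $w=v+(v-v')/\kappa$ lies in $Q$ if $h$ is small. Since $v=(v'+\kappa w)/(1+\kappa)$, concavity gives $(1+\kappa)f_v(x)\ge f_{v'}(x)-\kappa A$. This implies (2).

*Step 2: a partition of unity.* Take the multilinear hat functions of a cubical grid so fine that their supporting cubes have diameter at most $h$. Let $\chi_1,\dots,\chi_n$ be those whose cubes meet $P$, so that $\sum\chi_j=1$ on $P$. Let $P_j$ be the intersection of $P$ with the $j$-th cube, and choose $v_j\in P_j$.

Choose continuous functions $\zeta_j$ with values in $[0,1]$, equal to $1$ on the $j$-th cube and vanishing outside the concentric open cube of twice the side length. Then $\sum\zeta_j\le N$. Put

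$$s_j=r\sum_{i\le j}\chi_i,\qquad\mu_j=-\sigma s_j+2\eta\sum_{i\le j}\zeta_i .$$

*Step 3: a continuous improvement.* We construct continuous maps $\xi_j:P\to U$ with

$$d(\xi_j(v),x_0)\le s_j(v),\qquad f_v(\xi_j(v))\le\mu_j(v)\qquad(v\in P). \tag{3}$$

Start with $\xi_0\equiv x_0$, and suppose that $\xi_{j-1}$ is given. By (2), the pair $(\xi_{j-1},\mu_{j-1}+\eta)$, restricted to the compact convex set $P_j$, is a family for the single function $f_{v_j}$.

Apply Lemma 2.3 with $t=r\chi_j$ and $S=U\times[-\sigma r,\varepsilon]$. Its hypothesis holds because $s_{j-1}+t\le r$ and $\mu_{j-1}+\eta\le\varepsilon$. We obtain a continuous map $\xi_j$ on $P_j$ with

$$d(\xi_j,\xi_{j-1})\le r\chi_j,\qquad f_{v_j}\circ\xi_j\le\mu_{j-1}+\eta-\sigma r\chi_j .$$

A second use of (2) gives (3) on $P_j$. On $P\setminus P_j$ put $\xi_j=\xi_{j-1}$. There (3) holds since $\chi_j=0$ and $\mu_j\ge\mu_{j-1}$. The resulting map is continuous on the relatively open set $\{\chi_j>0\}\subset P_j$. It is continuous at all other points because $d(\xi_j,\xi_{j-1})\le r\chi_j$.

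*Step 4: a common improvement.* By (3), $f_v(\xi_n(v))\le-\sigma r+2N\eta$ on $P$. Apply Lemma 2.2 to

$$\varphi(v,w)=f_w(\xi_n(v))+\sigma r-2N\eta .$$

It yields one point $x=\xi_n(\bar v)\in U$ with $f_w(x)\le-\sigma r+2N\eta$ for all $w\in P$. For every $v\in Q$, concavity now gives

$$(1-\theta)f_v(x)-\theta A\le f_{(1-\theta)v}(x)\le-\sigma r+2N\eta .$$

Since $\eta$ and $\theta$ can be taken arbitrarily small, the assertion follows. □

**Theorem 3.2** *Let $\dim Y=l<\infty$, let $F$ be lower semicontinuous and let $x_0$ be weakly efficient for (VP). Then for every $\varepsilon>0$ there are $v\in\operatorname{ri}B$ and $(x,\alpha)\in\operatorname{epi}\langle v,F\rangle$ such that*

$$d(x,x_0)\le\varepsilon,\qquad|\alpha-\langle v,F(x_0)\rangle|\le\varepsilon,\qquad|\nabla_{l-1}\langle v,F\rangle|(x,\alpha)\le\varepsilon. \tag{4}$$

*If $F$ is continuous, then $\alpha=\langle v,F(x)\rangle$. If in addition $C$ is a closed subset of a Banach space, then*

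$$\partial_{CD}(\langle v,F\rangle+\delta_C)(x)\ \text{ contains an element of norm at most }\varepsilon. \tag{5}$$

*Proof* Put $f_v=\langle v,F-F(x_0)\rangle$ for $v\in B$. Choose $r\le\min\{1,\varepsilon\}$ so small that $f_v\ge-1$ on $U$ for all $v$. Since $\sup_vf_v\ge0$ on $U$, the conclusion of Theorem 3.1 fails for $\sigma=\varepsilon$. So its slope hypothesis fails, which gives (4). For continuous $F$ a finite slope forces $\alpha=\langle v,F(x)\rangle$. Then (5) follows from (1) and Lemma 2.1. □

*Remark 3.1* One cannot require exact criticality at $x_0$. Let $F(s)=(s^{1/3},\,s-s^{1/3})$ on $[-\frac12,\frac12]$ and $K=\mathbb R^2_+$. Then $0$ is efficient. The Lagrangian $v_2s+(v_1-v_2)s^{1/3}$ has weak slope $v_2>0$ at $0$ if $v_1=v_2$, and infinite weak slope otherwise.

*Remark 3.2* Classical exact rules follow by letting $\varepsilon\to0$. If $C$ is convex and $F$ is continuous and $K$-convex, then (4) implies $\langle v,F(x')\rangle\ge\langle v,F(x)\rangle-\varepsilon\|x'-x\|$ on $C$, as one sees by deforming towards $x'$. In the limit, $x_0$ minimizes a Lagrangian.

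If $F$ is locally Lipschitz on a Banach space $X$, apply Theorem 3.2 on $X$ to $F+L\,d_C\,e$, where $d_C$ is the distance to $C$ and $L$ is large. Lemma 2.1 and a passage to the limit give $0\in\partial^\circ\langle v,F\rangle(x_0)+N_c(C,x_0)$, with $N_c$ the Clarke normal cone. This inclusion also follows from Theorem 3.3 of Dutta and Tammer (2006).

We next add constraints.

**Theorem 3.3** *Let $\dim Y=l<\infty$. Let $F$ and $g_1,\dots,g_n:C\to\mathbb R$ be lower semicontinuous, and let $h_1,\dots,h_q:C\to\mathbb R$ be continuous. Let $x_0$ be weakly efficient for $F$ on $\{x:g_i(x)\le0,\ h_j(x)=0\text{ for all }i,j\}$. Then for every $\varepsilon>0$ there are $v\in K^*$, $\lambda\in\mathbb R^n_+$ and $\nu\in\mathbb R^q$ with*

$$\langle v,e\rangle+\sum\lambda_i+\sum|\nu_j|=1$$

*such that $L=\langle v,F\rangle+\sum\lambda_ig_i+\sum\nu_jh_j$ satisfies*

$$|\nabla_{l+n+q-1}L|(x,\alpha)\le\varepsilon$$

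*at some $(x,\alpha)\in\operatorname{epi}L$ with $d(x,x_0)\le\varepsilon$ and $|\alpha-L(x_0)|\le\varepsilon$.*

*Proof* Replacing $g_i$ by $g_i-g_i(x_0)$ only shrinks the feasible set. So we may assume that $g_i(x_0)=0$, and also that $F(x_0)=0$. For $\delta>0$ the lower semicontinuous function

$$\phi=\max\{z\circ F+\delta,\ g_1,\dots,g_n,\ |h_1|,\dots,|h_q|\}$$

is positive, and $\phi(x_0)=\delta$. Ekeland's principle gives $\bar x$ with $d(\bar x,x_0)\le2\delta/\varepsilon$, $\phi(\bar x)\le\delta$ and $\phi\ge\phi(\bar x)-\frac\varepsilon2d(\cdot,\bar x)$.

Choose signs $s_j$ with $s_jh_j(\bar x)\ge0$. Near $\bar x$ we have $-s_jh_j<\phi(\bar x)/2<\phi$. Hence $|h_j|$ may be replaced there by $s_jh_j$ in the formula for $\phi$. Put $G=(F,(g_i),(s_jh_j))$, and let $Q$ be the base of $K^*\times\mathbb R^{n+q}_+$ determined by $(e,1,\dots,1)$. For $x$ near $\bar x$,

$$\max_{w\in Q}\langle w,G(x)-G(\bar x)\rangle\ge\phi(x)-\phi(\bar x)\ge-\tfrac\varepsilon2d(x,\bar x).$$

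Apply Theorem 3.1 at $\bar x$ with $\sigma=\varepsilon$. It yields $w\in Q$ and a point, arbitrarily close to $(\bar x,\langle w,G(\bar x)\rangle)$, at which $L=\langle w,G\rangle$ has slope of order $\dim Q=l+n+q-1$ at most $\varepsilon$.

Finally, $\langle w,G(\bar x)\rangle\le\delta$. By lower semicontinuity, $\langle w,G(\bar x)\rangle\ge-\varepsilon/2$ for all $w\in Q$ when $\delta$ is small. Taking $\delta$ small completes the proof. □

We now show that the order in Theorem 3.2 is sharp. The next lemma produces a variable $\gamma(x)$ which can change by about $\sqrt t$ while $x$ moves by about $t$. The concave term $-|\gamma|^2$ then gives descent at a linear rate.

**Lemma 3.1** *Let $E$ be $\mathbb R^m$ with $m\ge1$, or $\ell_2$, with Euclidean norm $|\cdot|$. There are a closed convex set $C\subset\ell_2(E)$ containing $0$, compact if $\dim E<\infty$, and continuous maps $\gamma:C\to E$ and $\Psi:C\to[0,\infty)$ with the following properties. One has $|\gamma|\le1$, and $(\gamma(x),\Psi(x))=(0,0)$ exactly for $x=0$. For every $a\in E$, the function*

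$$\phi_a=\langle a,\gamma\rangle-|\gamma|^2+\Psi/100$$

*satisfies, at each $x\in C$ with $|\gamma(x)|<1/2$:*

*(i) $|\nabla_k\phi_a|(x)\ge1/6$ if $k<\dim E$;*

*(ii) $|d\phi_a|(x)\ge1/6$ if $E=\ell_2$;*

*(iii) $\|x^*\|\ge1/6$ for every $x^*\in\partial^\circ(\phi_a+\delta_C)(x)$.*

*Proof* Let $C$ consist of all $x=(x_j)_{j\ge1}$ for which there is $\gamma\in E$ with

$$|\gamma|\le1,\qquad|\gamma-8^jx_j|\le5\cdot2^{-j/2}\quad(j\ge1).$$

Then $\gamma=\gamma(x)=\lim8^jx_j$ uniformly on $C$, so $\gamma$ is uniformly continuous. The set $C$ is therefore closed, and it is clearly convex. Since $|x_j|\le5\cdot8^{-j}$, it is compact when $\dim E<\infty$. Put

$$y_j(x)=\gamma(x)-8^jx_j,\qquad\Psi(x)=\sum_j2^j|y_j(x)|^4 .$$

The series converges uniformly, and $\gamma$ and $\Psi$ vanish together only at $0$.

*The move.* Let $x\in C$ with $|\gamma(x)|\le1/2$, let $0<t\le1/4$, and let $u\in E$ be a unit vector. Define

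$$\theta_j=\min\{1,4^jt\},\qquad D=\frac1t\sum_j2^j\theta_j|y_j|^4,\qquad\Delta=\sqrt{t\,(1-D/200)_+}\ u,$$

$$x'_j=x_j+8^{-j}\theta_j(y_j+\Delta).$$

The point $x'$ depends continuously on $(x,t,u)$. Its data are

$$\gamma'=\gamma+\Delta,\qquad y_j'=(1-\theta_j)(y_j+\Delta).$$

We check that $x'\in C$. Clearly $|\gamma'|\le1$. The bound on $y_j'$ is evident if $\Delta=0$ or $\theta_j=1$. Otherwise $8^j|y_j|^4\le D<200$ and $|\Delta|\le\sqrt t<2^{-j}$. Hence $|y_j'|\le4\cdot2^{-3j/4}+2^{-j}\le5\cdot2^{-j/2}$. Moreover $|y_j+\Delta|\le5$, so

$$|x_j'-x_j|\le5\cdot2^{-j}t,\qquad\|x'-x\|\le3t. \tag{6}$$

*The decrease.* Expanding the fourth power gives

$$|y+\Delta|^4\le|y|^4+4|y|^2\langle y,\Delta\rangle+8|y|^2|\Delta|^2+3|\Delta|^4 .$$

If $\theta_j<1$, then $8t|y_j|^2\le\frac12\theta_j|y_j|^4+32\cdot4^{-j}t$ and $t^2\le4^{-j}t$. Since $|\Delta|^2\le t$, we obtain

$$|y_j'|^4\le\big(1-\tfrac12\theta_j\big)|y_j|^4+4(1-\theta_j)^4|y_j|^2\langle y_j,\Delta\rangle+35\cdot4^{-j}t .$$

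This also holds if $\theta_j=1$. Multiplying by $2^j$ and summing yields

$$\Psi(x')\le\Psi(x)-\tfrac12tD+\langle b,\Delta\rangle+35t,\qquad b=4\sum_j2^j(1-\theta_j)^4|y_j|^2y_j .$$

The sum defining $b$ is locally finite for $t>0$. Hence $w=a-2\gamma+b/100$ is a continuous function of $(x,t)$. Since $|\Delta|^2+tD/200\ge t$,

$$\phi_a(x')-\phi_a(x)\le\langle w,\Delta\rangle-|\Delta|^2-\frac{tD}{200}+0.35\,t\le\langle w,\Delta\rangle-0.65\,t .$$

With $\omega=10\,w/\sqrt t$ we conclude that

$$\langle\omega,u\rangle\le1\quad\Longrightarrow\quad\phi_a(x')\le\phi_a(x)-t/2. \tag{7}$$

It remains to choose $u$.

(i) Let $(\xi,\mu)$ be a $k$-family and let $3t$ be the prescribed time. By taking $\delta$ small in Definition 2.1, we may assume that $t\le1/4$ and that $|\gamma\circ\xi|\le1/2$ on $O=\{t>0\}$. Approximate the continuous map $\omega:O\to E$, given by $p\mapsto\omega(\xi(p),t(p))$, within $1/2$ by a locally Lipschitz map. The range of that map has empty interior because $k<\dim E$. After adding a small constant vector, we obtain a continuous map $\tilde\omega$ without zeros such that $|\tilde\omega-\omega|\le1$.

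Then $u=-\tilde\omega/|\tilde\omega|$ is continuous and $\langle\omega,u\rangle\le1$. Define $\xi'$ by the move on $O$, and put $\xi'=\xi$ elsewhere. By (6), $\xi'$ is continuous. By (6) and (7), it lowers the family at rate $1/6$ for time $3t$.

(ii) The unit sphere of $\ell_2$ is a retract of the closed unit ball (Dugundji 1951). Extend such a retraction $R$ by $R(\omega)=\omega/|\omega|$ for $|\omega|\ge1$. Then $u=-R(\omega(x,t))$ is continuous and $\langle\omega,u\rangle\le1$. By (6) and (7), the move is a deformation as in Definition 2.2 with rate $1/6$.

(iii) Put $h=(2^{-j}y_j(x))_j$, so that $\|h\|\le3$. Let $(x^n,\alpha_n)\to(x,\phi_a(x))$ in the epigraph, and let $t_n\downarrow0$. For large $n$, perform the move from $x^n$ with time $t_n$ and any unit vector satisfying $\langle\omega,u\rangle\le0$. Write the result as $x^n+t_nh^n$.

Then $h^n\to h$ coordinatewise, and hence in norm by (6). By (7), the point $(x^n,\alpha_n)+t_n(h^n,-\frac12)$ lies in the epigraph. Thus $(h,-\frac12)$ belongs to the Clarke tangent cone (Clarke 1983, Theorem 2.4.5). Every Clarke subgradient therefore satisfies $\langle x^*,h\rangle\le-\frac12$, which gives $\|x^*\|\ge1/6$. □

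**Theorem 3.4** *Let $k\ge0$ and $\dim Y\ge k+2$, where $Y$ may be infinite dimensional. There are a compact convex set $C\subset\ell_2$, a continuous map $F:C\to Y$ and an efficient point $x_0$ with the following property. For all $v\in B$ and all $x$ in a fixed neighbourhood of $x_0$ in $C$,*

$$|\nabla_k\langle v,F\rangle|(x)\ge1/6,$$

*and every Clarke, Ioffe or Mordukhovich subgradient of $\langle v,F\rangle+\delta_C$ at $x$ has norm at least $1/6$.*

*Proof* Let $m=k+1$ and $E=\mathbb R^m$. Since $K$ is closed and pointed, $B$ separates the points of $Y$. So it contains linearly independent elements $v_0,\dots,v_m$. Let $a_0,\dots,a_m\in E$ be the vertices of a simplex containing the ball of radius $2$ about $0$. Choose a linear map $T:E\to Y$ with $T^*v_i=a_i$. Then

$$z(T\gamma)\ge2|\gamma|\qquad(\gamma\in E). \tag{8}$$

With the data of Lemma 3.1, put

$$F(x)=T\gamma(x)+\big(\Psi(x)/100-|\gamma(x)|^2\big)e. \tag{9}$$

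Then $F(0)=0$, and $z(F(x))\ge|\gamma(x)|+\Psi(x)/100>0$ for $x\ne0$. So $x_0=0$ is efficient. For $v\in B$ we have $\langle v,F\rangle=\phi_{T^*v}$, and Lemma 3.1 applies. □

Theorems 3.2 and 3.4, together with (1), give the following characterization.

**Corollary 3.1** *For $k\ge0$ the following are equivalent.*

*(a) $\dim Y\le k+1$.*

*(b) For every lower semicontinuous problem (VP), every weakly efficient point and every $\varepsilon>0$, condition (4) holds with some $v\in B$ and with order $k$ in place of $l-1$.*

*(c) The same is true for all continuous problems on compact convex subsets of $\ell_2$.*

Thus no fixed order works when $\dim Y=\infty$. We now consider the weak slope in that case.

**Theorem 3.5** *Let $Y$ be arbitrary, let $F$ be lower semicontinuous, and let the weakly efficient point $x_0$ have a compact neighbourhood in $C$. Then for every $\varepsilon>0$, condition (4) holds with some $v\in B$ and with the weak slope in place of the slope of order $l-1$.*

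*Proof* Take $f_v$ and $r$ as in the proof of Theorem 3.2, with $U$ compact. The open sets $\{f_v>-\varepsilon r/2\}$, $v\in B$, cover $U$. Let $Q$ be the convex hull of the indices of a finite subcover. Then $\sup_{v\in Q}f_v>-\varepsilon r/2$ on $U$. Apply Theorem 3.1 with $\sigma=\varepsilon$ and use (1). □

Dutta and Tammer (2006) single out $C(\Omega)$ as the natural example of a space whose ordering cone has interior points. For these spaces there is a complete answer. Recall that $\Omega$ is *scattered* if each of its non-empty subsets has a relatively isolated point.

**Theorem 3.6** *Let $\Omega$ be a non-empty compact Hausdorff space and let $Y=C(\Omega)$, with the cone of non-negative functions and $e=1$. The following are equivalent.*

*(a) $\Omega$ is scattered.*

*(b) For every continuous problem (VP), every weakly efficient point $x_0$ and every $\varepsilon>0$, there are $v\in B$ and $x\in C$ with $d(x,x_0)\le\varepsilon$ and $|d\langle v,F\rangle|(x)\le\varepsilon$.*

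*If (a) holds, the probability measure $v$ can be chosen with finite support.*

*Proof* Assume (a) and fix $\varepsilon$. Call a non-empty closed set $A\subset\Omega$ *admissible* if there are $\bar x$ with $d(\bar x,x_0)<\varepsilon$ and $\sigma\in[0,\varepsilon)$ such that

$$\max_{s\in A}\,(F(x)-F(\bar x))(s)\ge-\sigma\,d(x,\bar x)\qquad\text{for all $x$ near }\bar x. \tag{10}$$

The set $\Omega$ is admissible. The *height* of $A$ is the ordinal $\varrho$ for which the Cantor–Bendixson derivative $A^{(\varrho)}$ is finite and non-empty. Choose an admissible set $A$ of least height, and suppose that $\varrho>0$.

Put $A_0=A^{(\varrho)}$ and $f_s(x)=(F(x)-F(\bar x))(s)$. For $\eta>0$ let

$$\phi=\max\Big\{\max_{s\in A}f_s,\ \max_{s\in A_0}f_s+\eta\Big\}.$$

On a closed ball about $\bar x$, the function $\phi+\sigma d(\cdot,\bar x)$ is non-negative, and its value at $\bar x$ is $\eta$. For small $\eta$, Ekeland's principle gives $x_1$ with $d(x_1,x_0)<\varepsilon$ such that

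$$\phi\ge\phi(x_1)-(\sigma+\sqrt\eta)\,d(\cdot,x_1)\quad\text{near }x_1,\qquad\sigma+\sqrt\eta<\varepsilon .$$

The closed set $A_1=\{s\in A:f_s(x_1)\ge\phi(x_1)-\eta/2\}$ is disjoint from $A_0$. If $\|F(x)-F(x_1)\|<\eta/4$, then $f_s(x)<\phi(x)$ for all $s\in A\setminus A_1$. Hence

$$\phi(x)-\phi(x_1)\le\max_{s\in A_0\cup A_1}\big(f_s(x)-f_s(x_1)\big),$$

and $A_0\cup A_1$ is admissible. Its derivative of order $\varrho$ is $A_1^{(\varrho)}\subset A_1\cap A_0=\emptyset$. This contradicts the choice of $A$.

So $\varrho=0$ and $A$ is finite. By (10), Theorem 3.1 can be applied at $\bar x$, with rate $\varepsilon$ and a small radius, to the simplex of probability measures on $A$. Together with (1), this gives (b).

Now suppose that $\Omega$ is not scattered. Then it maps continuously onto $[0,1]$ (Pełczyński and Semadeni 1959). The interval in turn maps continuously onto the unit ball of $\ell_2$ with the weak topology, which is a metrizable compact convex set. Let $\pi$ be the composite surjection and put $(T\gamma)(s)=2\langle\pi(s),\gamma\rangle$. Then (8) holds with $E=\ell_2$. By Lemma 3.1(ii), the problem (9) violates (b). □

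*Remark 3.3* Two questions remain open. We do not know whether the classical subdifferentials can fail as in Theorem 3.4 when $X$ is finite dimensional. Nor do we know which ordered Banach spaces other than the spaces $C(\Omega)$ have property (b) of Theorem 3.6.

## 4 Applications to approximation problems

We return to the vector control approximation problem of Dutta and Tammer (2006, Sect. 4), which includes location problems with forbidden regions. There the cost function is locally Lipschitz and $X$ is an Asplund space. We drop both assumptions, but require the spaces $Y_i$ to be finite dimensional. Suppose that

(A) $X$ is a Banach space, $(Y_i,\|\cdot\|_i)$ are finite dimensional normed spaces, $A_i\in L(X,Y_i)$, $a^i\in Y_i$, $\alpha_i\ge0$ and $\beta_i\ge1$ for $i=1,\dots,n$;

(B) $C\subset X$ is closed and $f:C\to\mathbb R^n$ is continuous;

(C) $Y=\mathbb R^n$ and $\mathbb R^n_+\subset K$.

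The objective function is

$$F(x)=f(x)+\big(\alpha_i\|A_ix-a^i\|_i^{\beta_i}\big)_{i=1}^n .$$

**Theorem 4.1** *Let $x_0$ be weakly efficient. Then there are $v\in B$, subgradients $M_i\in\partial(\|\cdot\|_i^{\beta_i})(A_ix_0-a^i)$, sequences $v^k\to v$ in $B$ and $x_k\to x_0$ in $C$, and elements*

$$x_k^*\in\partial_{CD}(\langle v^k,f\rangle+\delta_C)(x_k)$$

*such that*

$$\Big\|x_k^*+\sum_{i=1}^n\alpha_iv_iA_i^*M_i\Big\|\to0 .$$

*Proof* Put $\psi_i(y)=\|A_ix_0-a^i+y\|_i^{\beta_i}-\|A_ix_0-a^i\|_i^{\beta_i}$. Let $\Lambda$ be a common Lipschitz constant of these convex functions near $0$. The sets

$$Q_i=\{(c,M)\in[-1,0]\times Y_i^*:\|M\|\le\Lambda,\ c+M\le\psi_i\}$$

are compact and convex, and $\psi_i(y)=\max_{(c,M)\in Q_i}(c+M(y))$ for $y$ near $0$. By (C), the elements of $B$ have non-negative coordinates. Hence

$$Q=\{(v,(v_ic_i,v_iM_i)_i):v\in B,\ (c_i,M_i)\in Q_i\}$$

is a finite dimensional compact convex set. For $w\in Q$ put

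$$f_w(x)=\langle v,f(x)-f(x_0)\rangle+\sum_i\alpha_iv_i\big(c_i+M_i(A_i(x-x_0))\big).$$

This is affine in $w$, and $f_w(x_0)\le0$. Near $x_0$ we have $\max_wf_w=z(F-F(x_0))\ge0$.

For large $k$, apply Theorem 3.1 with $r=\sigma=\varepsilon=1/k$. We obtain $x_k\to x_0$ and $w_k\in Q$, with data $(v^k,c_i^k,M_i^k)$, such that $f_{w_k}(x_k)\to0$ and $|df_{w_k}|(x_k)\le1/k$. By Lemma 2.1 there is $x_k^*\in\partial_{CD}(\langle v^k,f\rangle+\delta_C)(x_k)$ with

$$\Big\|x_k^*+\sum_i\alpha_iv_i^kA_i^*M_i^k\Big\|\le1/k .$$

Along a subsequence the data converge to some $(v,c_i,M_i)$, and then $\sum_i\alpha_iv_ic_i=0$. If $\alpha_iv_i>0$, it follows that $c_i=0$, that is, $M_i\in\partial\psi_i(0)$. For the remaining indices, $M_i$ may be replaced by any element of $\partial\psi_i(0)$. □

For $n\ge2$, Theorem 3.4 (with all $\alpha_i=0$) shows that $\partial_{CD}$ cannot be replaced here by $\partial_L$, $\partial_a$ or $\partial^\circ$.
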